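# Logarithmically Many Samples Estimate Every Variable's Causal Effect When Only the Response Is Observable

Claude

*Autonomous unpublished manuscript*

## Abstract

To choose an action, one needs the causal effect of each available variable on a response, and an experiment often reports nothing but that response. Wang, Wu, Huang and Zhou (2020) identify the effects of $p$ variables in this situation with up to $p$ interventions, assuming exact interventional distributions and an interventional-faithfulness condition. We show that, at any fixed accuracy, the cost need not grow with $p$. Suppose the observational distribution and the essential graph are known, overlap holds, and the chain components have bounded cliques. Then $O(\log\Delta)$ single observations of the response, under adaptive multi-variable interventions, estimate all $p$ effects. Here $\Delta$ is the largest number of undirected edges at a variable. No faithfulness, minimum effect size or functional form is assumed. The order $\log\Delta$ is optimal, and the cost becomes polynomial in $p$ without overlap, bounded cliques or multi-variable interventions.

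## 1. Introduction

A decision maker who wants to change an outcome has to know which variables move it, and by how much. Observational data give a partial answer. They determine the causal graph up to Markov equivalence, and the effect of a variable may depend on the edges that remain undirected. Experiments must supply the rest.

Most experimental designs assume that the whole system is measured after each intervention. Wang et al. (2020) observed that often only the response $Y$ is measured. Their method orients edges by comparing the distribution of $Y$ with the predictions of the candidate structures. It may need $p$ interventions, and its guarantee treats each resulting distribution as exact. It also assumes that different minimal adjustment sets never predict the same distribution. This leaves open how many experimental units are needed in order to know every effect to a given accuracy.

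Under overlap, only a few variables can have a large effect, so it is tempting to test many variables at once. Two obstacles arise. Intervening on one variable can block the effect of another. Moreover, intervening on many variables produces atypical configurations, in which the response may ignore a cause that normally matters. An experimenter who could see the other variables could choose typical values, but ours cannot. These obstacles are real: we give instances that need $O(\log p)$ fully observed samples and $\Omega(p^{1/3})$ response-only samples.

We overcome both when the chain components have bounded cliques, which holds in particular for every graph of bounded in-degree. The main tool is an exact identity. It writes the behaviour of a system as a signed sum of boundedly many group experiments, so that at least one group experiment retains the signal.

The paper makes two contributions.

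(1) **An upper bound free of $p$.** All single-variable effects are estimated from $O(\log\Delta)$ response-only samples (Theorem 1).

(2) **Optimality and necessity.** The logarithm is unavoidable, and dropping any one of overlap, bounded cliques or multi-variable interventions makes the cost polynomial in $p$ (Theorem 2).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 presents the method, Section 5 proves the guarantees, and Section 6 concludes.

## 2. Related Works

Active orientation of an essential graph has mostly been studied with exact distributions of all variables (He & Geng, 2008; Hauser & Bühlmann, 2014; Squires et al., 2020; Choo et al., 2022). Greenewald et al. (2019) treat finite samples on trees. Acharya et al. (2018) learn a model on a known sparse graph from $O(\log p)$ interventions, with polynomially many fully observed samples for each.

The closest finite-sample result is that of Lu et al. (2021), who also start from the essential graph and the observational distribution. On trees, they locate the parent of a reward with about $\Delta\log^2p$ single-variable samples, and they extend this to certain chordal graphs. They observe all variables and assume lower bounds on the strengths of edges and effects. Konobeev et al. (2023) dispense with the essential graph under similar assumptions.

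The response-only problem is due to Wang et al. (2020), and Wang & Zhou (2021) add latent variables. Malek et al. (2023) use reward-only feedback when the outcome is additive. The value injection model of Angluin et al. (2009) also exposes only one output. They learn Boolean probabilistic circuits of constant fan-in and logarithmic depth in polynomial time, and show that their path-based tests fail on larger alphabets.

We borrow several tools. The reduction to chain components follows He & Geng (2008) and Wang et al. (2020). Cutting along cliques appears in Squires et al. (2020) and Choo et al. (2022). Weight halving is from Littlestone & Warmuth (1994), and extracting a core with spread-out remainders is standard in sunflower arguments (Alweiss et al., 2021). Lemma 5 adapts the usual bound on low-degree influences (O'Donnell, 2014). The product of differences in Lemma 3 resembles the switching components of discrete tomography.

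## 3. Preliminary

The variables $X_1,\dots,X_p,Y$ have finite ranges, and $Y\in[0,1]$. Everything applies equally to a $[0,1]$-valued function of $Y$, such as the indicator of a value. There are no latent variables. The causal DAG is $D$, and the observational distribution $P$ is strictly positive. We write $\mathrm{Pa}(v)$ for the parents of $v$ and $\mathrm{De}(v)$ for its descendants, including $v$.

An *assignment* $e$ gives values to a set $\operatorname{dom}e$ of $|e|$ variables. We write $e\subseteq e'$ when $e'$ extends $e$, and use commas for unions. Intervening with $e$ gives the law

$$P_e(x)=\mathbf 1[x\text{ agrees with }e]\prod_{u\notin\operatorname{dom}e}P(x_u\mid x_{\mathrm{Pa}(u)}).\tag{1}$$

Its expectation is $\mathbb E_e$, and $\mu(e)=\mathbb E_eY$. The symbols $\mathbb E$ and $\|\cdot\|$ refer to $P$ and $L^2(P)$.

Let $G$ be the essential graph of $D$. Its chain components can be ordered so that every directed edge goes from an earlier component to a later one. Each component induces a chordal graph on which $D$ has no v-structure (Andersson et al., 1997). Let $\omega$ be the largest clique size and $\Delta$ the largest degree within the components. Directed edges of $G$ count towards neither. Every chordal graph has a *clique tree*, a tree on its maximal cliques in which the cliques containing any given vertex form a subtree (Gavril, 1974).

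The learner knows $G$ and $P$. To take a *sample*, it chooses $e$ and observes one draw of $Y$ from $P_e$. We formally allow $Y\in\operatorname{dom}e$, in which case the outcome is known and no experiment is run.

## 4. The Proposed Approach

We make one assumption about the distribution.

**Assumption 1 (Overlap).** Every variable $u$ with an undirected edge satisfies $P(x_u\mid x_{\mathrm{Pa}(u)})\ge\alpha$ for all $x$, where $\alpha>0$ is known.

Let $q\le1/\alpha$ be the largest number of values of such a variable.

**Theorem 1.** *Let $0<\varepsilon,\delta\le1/2$. Under Assumption 1, an adaptive algorithm using at most*

$$K(\omega,\alpha)\,\varepsilon^{-cq}\,\log(\Delta+2)\,\log(1/\delta)$$

*samples returns, with probability at least $1-\delta$, estimates within $\varepsilon$ of $\mathbb E[Y\mid do(X_i=x)]$ for all $i$ and $x$ simultaneously. Here $c$ is an absolute constant and $K$ depends only on $\omega$ and $\alpha$.*

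We call a quantity *bounded* if it is at most $K(\omega,\alpha)\varepsilon^{-O(q)}$. The method uses the parameters

$$\eta=\frac{\varepsilon}{64\omega},\quad \theta=\alpha^{4\omega}\eta,\quad L=q^{2\omega},\quad s=(4L+1)\omega,\quad \zeta=\frac{\eta}{2^{L+4}},\quad t=\frac{\eta}{8s},$$

$$\gamma=2^{2-L}\zeta\,\alpha^{L(2\omega+s)},\quad M=\Big\lceil\alpha^{-\omega}\ln\frac4\gamma\Big\rceil,\quad \beta=\frac1{16L\omega qM^2},\quad \kappa=\frac{\gamma\beta^\omega}{128LM}.$$

Since $M$ is logarithmic in $1/\varepsilon$, all of these and their reciprocals are bounded.

The method has three parts. Graph decomposition finds, without experiments, a small set through which the large effects pass. Structure inference enlarges that set by one variable at a time. Intervention variable selection finds each new variable with $O(\log\Delta)$ samples.

### 4.1. Graph Decomposition

A variable with no undirected edge has known parents, so (1) gives its effects exactly. Call any other variable $v$ *heavy* if $|\mu(v=x)-\mu(\emptyset)|>\varepsilon$ for some $x$. It suffices to find a bounded list that contains all heavy variables.

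For a component $C$, let $W$ be the union of the earlier components. Given an assignment $w$ to $W$, call $v\in C$ *$w$-heavy* if $|\mu(w,v=x)-\mu(w)|\ge\varepsilon/2$ for some $x$. Call $C$ *relevant* if $|C|\ge2$ and

$$\big\|\mathbb E[Y\mid X_{W\cup C}]-\mathbb E[Y\mid X_W]\big\|^2>\alpha\varepsilon^2.$$

**Proposition 1.** *There are at most $1/(\alpha\varepsilon^2)$ heavy variables and at most $1/(\alpha\varepsilon^2)$ relevant components. Each heavy variable lies in a relevant component and is $w$-heavy with probability at least $\varepsilon/2$ for $w\sim P$.*

*Proof.* For a heavy $v$ with witness $x$, put $\varphi_v=\mathbf 1[X_v=x]/P(x\mid X_{\mathrm{Pa}(v)})-1$. Then $\mathbb E[\varphi_vY]=\mu(v=x)-\mu(\emptyset)$ and $\|\varphi_v\|^2\le1/\alpha$. Also, $\varphi_v$ has mean zero given the non-descendants of $v$. These functions are therefore orthogonal, and Bessel's inequality bounds their number.

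Next, $\mathbb E[\varphi_vY]$ is the inner product of $\varphi_v$ with the increment displayed above, so $C$ is relevant by Cauchy–Schwarz. The increments are martingale differences, so their squared norms sum to at most 1. Finally, $\mu(w,v=x)-\mu(w)$ lies in $[-1,1]$ and its mean exceeds $\varepsilon$ in absolute value. ∎

**From now on, fix $C$ and $w$.** All experiments also set $W=w$. Except in Algorithm 3 and the proofs of the two theorems, $P$ denotes the law of $X_C$ given $w$, and graphical terms refer to $C$. Put $f(x_C)=\mathbb E[Y\mid w,x_C]$. An assignment $e$ in $C$ then has mean response $\mathbb E_ef$.

The absence of v-structures has three consequences:

- Every parent set is a clique.
- Separation in the undirected graph implies conditional independence under $P$.
- A chordless path whose first edge points forward is a directed path.

Overlap lets us generate $P$ from independent *reset symbols* $r_u$. For each value $x$ of $u$, we have $r_u=x$ with probability $\alpha$, and then $X_u=x$. Otherwise $X_u$ is drawn with probabilities proportional to $P(\cdot\mid X_{\mathrm{Pa}(u)})-\alpha$. Thus $P_e$ is the law of $X$ conditional on the event $\mathcal E_e=\{r_u=e_u\text{ for all }u\in\operatorname{dom}e\}$, which has probability $\alpha^{|e|}$. In particular,

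$$P_e\le\alpha^{-|e|}P.\tag{2}$$

Write $N(R)$ for the vertices outside $R$ that are adjacent to $R$. Two sets are *separated* if they are disjoint and no edge joins them.

**Definition 1.** A *frame* is a union $Z$ of listed maximal cliques such that, for each connected component $R$ of $C\setminus Z$, the set $N(R)$ is covered by at most two listed cliques. These components are the *regions* of $Z$.

**Proposition 2.** *(a) If a family of connected sets in a chordal graph has at most $m$ pairwise separated members, then a union of at most $m$ maximal cliques meets every member. (b) Any $m$ maximal cliques of $C$ lie in a frame of at most $2m$ cliques.*

*Proof.* Root a clique tree. The cliques meeting a connected set form a subtree, and sets with disjoint subtrees are separated.

For (a), repeatedly take a member whose subtree has the deepest top node, select that node, and discard all members that meet it. The members taken have disjoint subtrees, so at most $m$ nodes are selected.

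For (b), close the given nodes under lowest common ancestors. This gives at most $2m$ nodes, and each component of the remaining tree borders at most two of them. The subtree of a region lies in one such component. The subtree of any neighbour of the region meets both that component and a selected node, so it contains a bordering node. ∎

For connected $R$, put $g_R=\mathbb E[f\mid X_{R\cup N(R)}]-\mathbb E[f\mid X_{N(R)}]$.

**Proposition 3.** *From $P$ and $G$ one can determine a frame $H$ of bounded size whose regions all satisfy $\|g_R\|\le\theta$.*

*Proof.* By separation, $\mathbb E[g_R\mid X_{C\setminus R}]=0$. If $R$ and $R'$ are separated, then $g_{R'}$ is a function of $X_{C\setminus R}$ and so is orthogonal to $g_R$. Since $\mathbb E[fg_R]=\|g_R\|^2$, Bessel's inequality allows at most $\theta^{-2}$ pairwise separated sets with $\|g_R\|>\theta$. Apply Proposition 2. ∎

**Definition 2.** A *view* is a pair $b=(B,C_b)$, where $B\subsetneq N(R)$ for a region $R$ of $H$, and $C_b$ is the component of $C\setminus B$ containing $R$. Put

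$$f_b=\mathbb E[f\mid X_{B\cup C_b}],\qquad F_b(e)=\mathbb E_ef_b.$$

A view is determined by $B$ and one vertex of $N(R)\setminus B$, so the number of views is bounded.

If $B\subseteq\operatorname{dom}e$, one sample gives an unbiased $[0,1]$-valued estimate of $F_b(e)$. Keep $e$ on $B\cup C_b$, and set all vertices outside $B\cup C_b$ to a draw from $P(\cdot\mid X_B=e_B)$. Because $B$ separates those vertices from $C_b$, this leaves the law of $X_{C_b}$ unchanged and averages $f$ to $f_b$.

### 4.2. Structure Inference

Fix a view $b$ and a frame $Z\supseteq H$. We look for a vertex of $Z$ whose parents outside $Z$ matter to the response.

**Definition 3.** A *probe* is a tuple $(N,z,\tau,\pi)$ in which:

- $N=N(R)$ for a region $R$ of $Z$, and $z\in N$;
- $\tau$ is an assignment with $B\subseteq\operatorname{dom}\tau\subseteq(B\cup N)\setminus\{z\}$;
- $\pi$ belongs to a fixed $\zeta$-net, in $\ell_1$ and of bounded size, of the distributions on the values of $z$.

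Let $\mathcal R$ be the union of all regions of $Z$ with neighbourhood $N$. For assignments $e$ in $\mathcal R$, put

$$\Phi(e)=F_b(\tau,e)-\sum_x\pi(x)\,F_b(\tau,e,z=x).$$

Let $\mathcal A$ be the set of assignments to cliques, possibly empty, in $\mathcal R\cap N(\{z\})$. The probe is *valid* if $|\Phi(\emptyset)|\ge\eta$ and some $a^*\in\mathcal A$ satisfies $|\Phi(e)|\le\zeta$ for every $e\supseteq a^*$.

The number of probes is bounded, $|\Phi|\le1$, and $|\mathcal A|\le(1+q\Delta)^\omega$. The intended $a^*$ fixes the unknown outside parents of $z$ at values that give $z$ approximately the law $\pi$.

Call $u$ *pivotal* for $b$ if $|F_b(e,u=x)-F_b(e)|\ge t$ for some value $x$ and some $e$ with $|e|\le s+4\omega$ and $u\notin\operatorname{dom}e$.

**Algorithm 1 (Check).** The input is a probe and an assignment $\sigma$ in $\mathcal R$ with $|\sigma|\le s$.

1. Start from $\tau$, and separately from each $(\tau,z=x)$. Add the entries of $\sigma$ one at a time.
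2. Estimate $F_b$ to within $t/4$ at each assignment encountered.
3. Accept a vertex if adding it changes an estimate by at least $3t/2$.

Suppose the estimates are accurate. Then every accepted vertex is pivotal and lies outside $Z$. If the probe is valid and $|\Phi(\sigma)|<\eta/2$, some vertex is accepted. Indeed, $F_b$ then changes by at least $\eta/4$ along one of the sequences, and so by at least $\eta/(4s)=2t$ in a single step.

### 4.3. Intervention Variable Selection

It remains to find a small $\sigma$ with $|\Phi(\sigma)|<\eta/2$. An assignment $e$ with large $|\Phi(e)|$ rules out every candidate for $a^*$ that it extends. We therefore seek experiments that extend many candidates while keeping $|\Phi|$ large.

**Algorithm 2 (Search).** The input is a probe. Give each $a\in\mathcal A$ weight 1, and run $n=\lceil4\kappa^{-1}\omega\ln(1+q\Delta)\rceil$ rounds of the following.

1. Let $\nu$ be the normalized weights. Choose an inclusion-maximal assignment $\sigma_0$ with $\nu\{a\supseteq\sigma_0\}\ge\beta^{|\sigma_0|}$. Let $\nu'$ be $\nu$ conditioned on $a\supseteq\sigma_0$. Call $\operatorname{dom}a\setminus\operatorname{dom}\sigma_0$ the *petal* of $a$.
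2. Choose $\sigma\supseteq\sigma_0$ in $\mathcal R$ with $|\sigma|\le s$, and disjoint, possibly empty sets $S_1,\dots,S_L\subseteq\mathcal R\setminus\operatorname{dom}\sigma$, such that for each $j$
$$N(S_j)\subseteq N\cup\operatorname{dom}\sigma,\qquad \nu'\{\text{petal}\subseteq S_j\}\ge\tfrac1{4L}.$$
3. Independently draw a uniform nonempty $T\subseteq[L]$ and, for each $j$, an assignment $\xi_j$ from the marginal of $P$ on $S_j$. Put $e=(\sigma,\xi_T)$, where $\xi_T=(\xi_j)_{j\in T}$.
4. Estimate $\Phi(e)$ to within $\zeta$, with failure probability at most $\kappa/4$. If the estimate exceeds $2\zeta$ in absolute value, halve the weight of every $a\subseteq e$.

Return the $\sigma$ of a uniformly random round. Lemma 4 shows that step 2 is always possible.

**Algorithm 3 (Complete method).**

1. For each relevant component, draw $O(\varepsilon^{-1}\log(1/(\alpha\varepsilon)))$ assignments $w\sim P$. For each, construct $H$ and add it to a list.
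2. For each of these $w$ and each view, start with $J=\emptyset$ and repeat the following *phase*.
   - Use Proposition 2(b) to form a frame $Z\supseteq H\cup J$.
   - For each probe, run Search followed by Check $r$ times, with $r$ as chosen in Section 5.1.
   - If any vertex is accepted, add one such vertex to $J$. Otherwise add $Z$ to the list and end the loop.
3. Estimate the effects of the listed variables by intervening on them one at a time. Use (1) for variables without undirected edges. Report $\mu(\emptyset)$ for all others.

## 5. Theoretical Guarantee

We first prove Theorem 1, and then show that its cost and its conditions are necessary.

### 5.1. Causal Effect Identifiability

The first two lemmas show that a missing $w$-heavy variable always gives rise to a valid probe.

**Lemma 1.** *Let $R$ be connected and $v\in R$. Put $N^+=N(R)\cap\mathrm{De}(v)$ and $N^-=N(R)\setminus N^+$.*

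*(a) All parents of vertices in $R\cup N^+$ lie in $R\cup N(R)$.*

*(b) Let $C'$ be the component of $C\setminus N^-$ containing $R$. Then $O=C'\setminus(R\cup N^+)$ has no child outside $O$.*

*(c) All parents of vertices in $\mathrm{De}(v)$ lie in $\mathrm{De}(v)\cup\mathrm{Pa}(v)$.*

*Proof.* (a) Only $z\in N^+$ needs an argument. Let $u$ be the first vertex of $R$ in a topological order. It comes no later than $v$, so it precedes $z$. A shortest path from $u$ to $z$ inside $R\cup\{z\}$ is chordless and starts forward, so it is directed. Hence $z$ has a parent in $R$, and its other parents are adjacent to that one.

(b) All neighbours of $O$ lie in $N(R)$, and by (a) no vertex of $O$ has a child in $N^+$. For $o\in O$, take a shortest path from $N^+$ to $o$ inside $C'$. After its first vertex it stays in $O$, so it starts forward and is directed. Thus $O\subseteq\mathrm{De}(v)$, which excludes children in $N^-$.

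(c) A descendant $u\ne v$ has a parent $u'\in\mathrm{De}(v)$. Any parent of $u$ outside $\mathrm{De}(v)$ is adjacent to $u'$ and must be a parent of $u'$. Induct along a topological order. ∎

**Lemma 2.** *For each $w$-heavy $v\notin H$ there is a view $b$ with the following property. Every frame $Z\supseteq H$ that omits $v$ has a valid probe for $b$.*

*Proof.* Let $R_0$ be the region of $H$ containing $v$. Put $N_0=N(R_0)$, $B=N_0\setminus\mathrm{De}(v)$, and

$$\Gamma(e)=\mathbb E_e\big[\mathbb E[f\mid X_{N_0}]\big].$$

*Step 1: comparison with $\Gamma$.* The density of $P_{v=x}$ relative to $P$ depends only on $R_0\cup N_0$ and is at most $1/\alpha$. Hence $|\mathbb E_{v=x}f-\Gamma(v=x)|\le\theta/\alpha\le\eta$. Since $\Gamma(\emptyset)=\mathbb Ef$, some $x$ satisfies

$$|\Gamma(v=x)-\Gamma(\emptyset)|\ge\varepsilon/4.\tag{3}$$

In particular, $N_0$ contains a descendant of $v$. So $B\ne N_0$, and $B$ and $R_0$ define a view $b$.

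Let $B\subseteq\operatorname{dom}e\subseteq R_0\cup N_0$, and put $O=C_b\setminus(R_0\cup N_0)$. By Lemma 1(b), the law of $X_O$ given all other variables is the same under $P_e$ as under $P$, and it depends only on $X_{N_0}$. Thus $F_b(e)=\mathbb E_e\big[\mathbb E[f\mid X_{R_0\cup N_0}]\big]$. If also $|e|\le4\omega$, then (2) gives

$$|F_b(e)-\Gamma(e)|\le\alpha^{-4\omega}\|g_{R_0}\|\le\eta.\tag{4}$$

*Step 2: the region of $v$ affects $\Gamma$.* Let $R\subseteq R_0$ be the region of $Z$ containing $v$. Put $N=N(R)\subseteq R_0\cup N_0$, and define $N^\pm$ as in Lemma 1. Fix a topological order and list $N^+$ in that order as $z_1,\dots,z_k$, where $k\le2\omega$. Put $I_i=B\cup N^-\cup\{z_1,\dots,z_i\}$ and

$$d_i=\max\{|\Gamma(\tau,\sigma)-\Gamma(\tau)|:\ \operatorname{dom}\tau=I_i,\ \operatorname{dom}\sigma\subseteq R\}.$$

Once $N$ is fixed, interventions in $R$ affect nothing outside $R$. Since $N_0\cap R=\emptyset$, we have $d_k=0$.

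Condition on the non-descendants of $v$ and on the natural value of $v$. By (3), there are an assignment $y$ to $C\setminus\mathrm{De}(v)$ and a value $x'$ with

$$|\Gamma(y,v=x)-\Gamma(y,v=x')|\ge\varepsilon/4.$$

By Lemma 1(c), both terms are unchanged when $y$ is restricted to $I_0\cup\mathrm{Pa}(v)$. As $\mathrm{Pa}(v)\subseteq R\cup N^-$, the triangle inequality gives $d_0\ge\varepsilon/8$. Hence some $i$ satisfies $d_{i-1}-d_i\ge\varepsilon/(16\omega)=4\eta$.

*Step 3: isolating one mechanism.* Put $z=z_i$ and let $(\tau,\sigma)$ attain $d_{i-1}$. Let $U$ be the set of vertices of $R$ that precede $z$. By Lemma 1(a), the parents of $U\cup\{z\}$ lie in $U\cup I_{i-1}$. By (1), therefore, $\Gamma(\tau,\sigma)$ is a weighted average, over assignments $y$ to $U$ consistent with $\sigma$, of

$$\sum_xP(x\mid\tau,y)\,\Gamma(\tau,z=x,\sigma,y).$$

Here $P(x\mid\tau,y)$ denotes the mechanism of $z$ at the indicated parent values. Removing $(\sigma,y)$ from the argument of $\Gamma$ changes this sum by at most $d_i$. So some assignment $a^*$ to $\mathrm{Pa}(z)\cap R$ satisfies

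$$\Big|\Gamma(\tau)-\sum_xP(x\mid\tau,a^*)\,\Gamma(\tau,z=x)\Big|\ge4\eta.$$

Choose $\pi$ in the net within $\zeta$ of $P(\cdot\mid\tau,a^*)$. By (4), the probe $(N,z,\tau,\pi)$ has $|\Phi(\emptyset)|\ge4\eta-2\eta-\zeta\ge\eta$.

Parent sets are cliques, so $a^*\in\mathcal A$. If $e\supseteq a^*$, then $(\tau,e)$ fixes all parents of $z$. Hence $F_b(\tau,e)=\sum_xP(x\mid\tau,a^*)F_b(\tau,e,z=x)$, and $|\Phi(e)|\le\zeta$. ∎

The next lemma is the central step. It shows that group interventions cannot all suppress the signal.

**Lemma 3.** *In a round of Search with $|\Phi(\sigma)|\ge\eta/2$, the assignment $e$ satisfies $|\Phi(e)|\ge4\zeta$ with probability at least $\gamma$.*

*Proof.* List all assignments to $N$ as $c_1,\dots,c_L$, with repetitions if needed. Let $Q_j(\cdot\mid c)$ be the law of $X_{S_j}$ under the intervention $(c,\sigma)$. All parents of $S_j$ lie in $S_j\cup N\cup\operatorname{dom}\sigma$, so $Q_j$ is the product of the mechanisms in $S_j$, evaluated at $c$ and $\sigma$.

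Suppose for now that the $\xi_j$ are drawn independently from $Q_j(\cdot\mid c_j)$. Let $e_0$ be $(\tau,\sigma)$ or one of its extensions by a value of $z$. For each $T\subseteq[L]$, the average over $\xi$ of $P_{e_0,\xi_T}(x)$ is

$$\Lambda(x)\prod_{j\in T}Q_j(x_{S_j}\mid c_j)\prod_{j\notin T}Q_j(x_{S_j}\mid x_N).$$

Here $\Lambda(x)$ collects the indicator of $e_0$ and the remaining factors of (1), and does not depend on $T$. Multiplying by $(-1)^{|T|}$ and summing over $T$ gives

$$\Lambda(x)\prod_{j=1}^L\big(Q_j(x_{S_j}\mid x_N)-Q_j(x_{S_j}\mid c_j)\big)=0,$$

because $x_N=c_j$ for some $j$. By linearity,

$$\Phi(\sigma)=\sum_{T\ne\emptyset}(-1)^{|T|+1}\,\mathbb E_\xi\,\Phi(\sigma,\xi_T).\tag{5}$$

Some nonempty $T$ therefore has $\mathbb E_\xi|\Phi(\sigma,\xi_T)|\ge\eta/2^{L+1}=8\zeta$. Since $|\Phi|\le1$, for this $T$ we have $|\Phi(\sigma,\xi_T)|\ge4\zeta$ with probability at least $4\zeta$.

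Search draws $\xi_j$ from the marginal of $P$ instead. By (2), that marginal is at least $\alpha^{2\omega+s}Q_j(\cdot\mid c_j)$ pointwise. Search also picks this $T$ with probability at least $2^{-L}$. Multiplying these factors gives $\gamma$. ∎

**Lemma 4.** *Step 2 of Search is always possible. On a valid probe, Search returns $\sigma$ with $|\Phi(\sigma)|<\eta/2$ with probability at least $1/2$.*

*Proof.* We have $|\sigma_0|\le\omega$. By maximality of $\sigma_0$, each vertex lies in the petal with $\nu'$-probability at most $q\beta$.

*Step 2 is possible.* If the empty petal has $\nu'$-mass at least $1/4$, take $\sigma=\sigma_0$ and all $S_j=\emptyset$.

Otherwise, let the mass of a set be the $\nu'$-probability that the petal is a nonempty subset of it. Apply Proposition 2(a) to the connected subsets of $\mathcal R\setminus\operatorname{dom}\sigma_0$ with mass above $1/(4L)$. It gives at most $4L\omega$ vertices that meet all of them. Extend $\sigma_0$ arbitrarily to these vertices to obtain $\sigma$.

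The petal meets these vertices with probability at most $4L\omega q\beta\le1/4$. Petals are cliques, so the components of $\mathcal R\setminus\operatorname{dom}\sigma$ have total mass at least $1/2$. Each has mass at most $1/(4L)$. Grouping them greedily gives $L$ sets with masses in $[1/(4L),1/(2L))$, as required.

*Many candidates are tested.* Fix $j$, and let $\nu_j$ be $\nu'$ conditioned on the petal lying in $S_j$. Say that $a$ is *matched* if $a\subseteq(\sigma_0,\xi_j)$. Call $\xi_j$ *bad* if the matched candidates have $\nu_j$-mass below $1/(4M)$.

Draw $M$ independent candidates from $\nu_j$. Their petals fail to be pairwise disjoint with probability at most $\binom M2\omega\cdot4Lq\beta\le1/8$. Consider the event that the petals are disjoint and no candidate is matched. Given any bad $\xi_j$, this event has probability at least $1-1/8-1/4\ge1/2$. Its overall probability is at most $(1-\alpha^\omega)^M$, since disjoint petals are reset to their prescribed values independently. Hence

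$$\Pr(\xi_j\text{ is bad})\le2(1-\alpha^\omega)^M\le\gamma/2.$$

Apply this to $j=\min T$ and combine it with Lemma 3. In a round with $|\Phi(\sigma)|\ge\eta/2$, with probability at least $\gamma/2$ we have both

$$|\Phi(e)|\ge4\zeta\qquad\text{and}\qquad\nu\{a\subseteq e\}\ge\frac{\beta^\omega}{16LM}.$$

*Counting rounds.* In such a round, an accurate estimate triggers the halving. The estimate is accurate with probability at least $1/2$. So the logarithm of the total weight falls in expectation by at least $\frac\gamma4\cdot\frac{\beta^\omega}{32LM}=\kappa$. In no round does it rise.

The weight of $a^*$ is halved only after an inaccurate estimate, which has probability at most $\kappa/4$ per round. The logarithm of the ratio of the total weight to the weight of $a^*$ starts at $\ln|\mathcal A|$ and is never negative. If $n'$ counts the rounds with $|\Phi(\sigma)|\ge\eta/2$, then

$$0\le\ln|\mathcal A|+n\kappa/4-\kappa\,\mathbb En'.$$

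As $\ln|\mathcal A|\le n\kappa/4$, we get $\mathbb En'\le n/2$. ∎

The last lemma limits the number of phases.

**Lemma 5.** *Put $k=s+4\omega$. Each view has at most $K_0=(k+1)\alpha^{-k-1}t^{-2}$ pivotal vertices.*

*Proof.* For a pivotal $u$ with witness $(e_u,x_u)$, put

$$\psi_u=\pm\,\alpha^{-|e_u|}\,\mathbf 1[\mathcal E_{e_u}]\,\big(\alpha^{-1}\mathbf 1[r_u=x_u]-1\big).$$

Then $\mathbb E[f_b\psi_u]=\pm\big(F_b(e_u,u=x_u)-F_b(e_u)\big)$, and we choose the sign that makes this at least $t$. We have $\mathbb E\psi_u^2\le\alpha^{-k-1}$. By independence of the reset symbols, $\mathbb E[\psi_u\psi_{u'}]=0$ unless $u'=u$ or $u'\in\operatorname{dom}e_u$. If there are $m$ pivotal vertices, Cauchy–Schwarz gives

$$(mt)^2\le\mathbb E\Big(\sum_u\psi_u\Big)^2\le m(k+1)\alpha^{-k-1}.\qquad∎$$

**Proof of Theorem 1.** Cap each loop of Algorithm 3 at $\lfloor K_0\rfloor+1$ phases. Then the numbers of components, assignments $w$, views, phases and probes are all bounded, and so is the final list. Consider four events.

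1. Each heavy variable is $w$-heavy for some sampled $w$.
2. In every phase that has a valid probe, some run of Search on a valid probe returns $\sigma$ with $|\Phi(\sigma)|<\eta/2$.
3. All estimates in Check are accurate.
4. All estimates in step 3 of Algorithm 3 are within $\varepsilon$.

Each can be made to fail with probability at most $1/12$. For the first, use Proposition 1 and a union bound. For the second, use Lemma 4 with $2^r$ at least 12 times the maximum total number of phases. For the other two, use Hoeffding's inequality and a union bound over boundedly many estimates.

Suppose all four hold. Only pivotal vertices enter $J$, and each is new, so by Lemma 5 every loop ends with a phase that accepts nothing. That phase has no valid probe, since otherwise Check would accept a vertex. By Lemma 2, the list contains every heavy variable. Every reported effect is then within $\varepsilon$.

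Each call to Search has a bounded multiple of $\log(\Delta+2)$ rounds, and each round uses a bounded number of samples. All other costs are bounded. This proves the theorem with success probability $2/3$. Finally, repeat the method $O(\log(1/\delta))$ times and take the median of each estimate. With probability at least $1-\delta$, more than half of the runs are entirely correct, and then so are all the medians. ∎

**Corollary 1.** *Fix $\alpha$, $\varepsilon$ and $\delta$. All single-variable effects can be estimated to within $\varepsilon$, and a single-variable intervention within $2\varepsilon$ of the best can be found, from $O(\log p)$ samples if the in-degree of $D$ is at most a constant. If $\Delta$ is at most a constant, $O(1)$ samples suffice, whatever the in-degree.*

*Proof.* The clique size $\omega$ exceeds neither $\Delta+1$ nor the maximum in-degree plus one. ∎

### 5.2. Intervention Cost Analysis

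**Theorem 2.** *Consider algorithms that know $G$ and $P$ and estimate all single-variable effects to within $1/50$ with probability at least $2/3$. Each of the following holds for a family of arbitrarily large instances with binary $Y$.*

*(a) With $\omega=2$, $\alpha=1/4$ and $\Delta=p$, they need $\Omega(\log\Delta)$ samples. If each intervention sets at most one variable, they need $\Omega(p)$.*

*(b) With $\omega=2$ and $\Delta=1$, but no constant lower bound on $\alpha$, they need $\Omega(p)$ samples.*

*(c) With $\alpha=1/16$ and $\omega=O(\log p\,\log\log p)$, they need $\Omega(p^{1/3})$ samples. On the same family, $O(\log p)$ samples suffice if all variables are observed.*

*Proof.* (a) Let $Y$ be a fair bit, and let each $X_i$ independently equal $Y$ with probability $3/4$. The essential graph is an undirected star. Let $D_j$ be its orientation away from $X_j$. In $D_j$, the effect $\mu(X_i=1)$ is $3/4$ for $i=j$ and $1/2$ otherwise, so the algorithm identifies $j$.

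For fixed internal randomness, $n$ binary responses allow at most $2^n$ outputs. Hence $2^n/p\ge2/3$. With single-variable interventions, the responses are fair bits until $X_j$ is set. For uniform $j$, the success probability is then at most $(n+1)/p$.

(b) Take $m=p/2\ge2$ independent pairs of bits $(A_i,B_i)$. Give $(1,1)$ probability $10^{-2}/m$, and each of $(0,1)$ and $(1,0)$ probability $10^{-4}/m$. Let $Y$ be a child of all $B_i$, with mean $3/4$ if some $B_i=1$ and $1/4$ otherwise.

The edges $A_i-B_i$ can be oriented freely. The effect $\mu(A_i=1)$ exceeds $0.7$ if $A_i\to B_i$ and is below $0.3$ otherwise. The algorithm thus recovers $m$ bits, which requires $2^n/2^m\ge2/3$.

(c) *Construction.* Let $\ell$ be large, $m=2^\ell-1$ and $\lambda=m^{-1/6}\le1/2$. The *core* is a clique consisting of a vertex $A\in\{\pm1\}$ followed by $\ell$ layers of $h$ vertices, with $h$ odd. There are $m$ *leaves*, indexed by the nonempty sets $j\subseteq[\ell]$. In the DAG $D_0$, each leaf is a child of the whole core, and $Y$ is a child of everything.

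A layer vertex is a pair (sign, key) in $\{\pm1\}^2$, and a leaf is a pair (sign, tag). With independent randomness:

- $A$ and all keys are uniform.
- Each sign in the first layer or in a leaf equals $A$ with probability $3/4$.
- Each sign in a later layer equals the majority sign of the previous layer with probability $3/4$.
- The tag $t_j$ has conditional mean $\lambda\chi_j$, where $\chi_j$ is the product of all keys in the layers of $j$.

Let $A'$ be the majority sign of the last layer. By Hoeffding's inequality and a union bound, some $h=O(\log\ell)$ gives $P(A'=A)\ge3/4$. Put $S=\sum_jt_j\chi_j$, and give $Y$ the conditional mean

$$\tfrac12+\tfrac14\,A'\,\mathbf 1\big[\,|S-\lambda m|\le2\sqrt m\,\big].$$

Let $D_j$ be the Markov equivalent DAG in which leaf $j$ precedes the core. Its mechanisms differ from those of $D_0$ in three places. Leaf $j$ is uniform. The vertex $A$ agrees with the sign of that leaf with probability $3/4$. The last key occurring in $\chi_j$ has conditional probability $(1+\lambda t_j\chi_j)/2$. Overlap holds with $\alpha=1/16$ in all these DAGs.

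Under any intervention, $A$ and the signs are independent of the keys and tags. So the mean response in $D_j$ is $\mu_j(e)=\frac12+\frac14a_jb_j$, where $a_j$ is the mean of $A'$ and $b_j$ is the probability that $|S-\lambda m|\le2\sqrt m$.

Setting only leaf $j$, to $(1,1)$, gives $a_j\ge1/4$ and, by Chebyshev's inequality, $b_j\ge3/4$. Setting only another leaf gives $a_j=0$. The effects differ by at least $3/64>2/50$, so the algorithm identifies $j$.

*Information in one sample.* Fix an intervention $e$ that sets $k$ leaves. Consider the law of keys and tags in which $t_j$ and the last key of $\chi_j$ are uniform unless set. Relative to it, the laws under $D_j$ and $D_0$ both have densities in $[1-\lambda,1+\lambda]$. Hence $|b_j-b_0|\le\lambda$.

Moreover, $a_j=a_0$ unless $e$ sets leaf $j$ and every layer has a vertex that is not set. In that case, under $D_0$ the layer products of keys are independent and uniform, so the $\chi_i$ are pairwise independent and uniform. For the leaves that are not set, the terms $t_i\chi_i$ have mean $\lambda$ and are independent of each other and of the keys. So $S$ has mean $\lambda(m-k)$ and variance at most $m$.

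Put $k_0=4\sqrt m/\lambda=4m^{2/3}$. Chebyshev's inequality gives $b_0\le\min\{1,(k_0/k)^2\}$, and therefore $kb_0^2\le k_0$. Since $|a_jb_j-a_0b_0|\le|b_j-b_0|+|a_j-a_0|\,b_0$, every $e$ satisfies

$$\frac1m\sum_j\big(\mu_j(e)-\mu_0(e)\big)^2=O\Big(\lambda^2+\frac{k_0}m\Big)=O(m^{-1/3}).$$

*Conclusion.* All response means lie in $[1/4,3/4]$. By the chain rule, the KL divergence of the $n$-sample transcript law under $D_0$ from that under $D_j$ is $O(nm^{-1/3})$ on average over $j$. The answer $j$ has average probability at most $1/m$ under $D_0$, and probability at least $2/3$ under $D_j$. Pinsker's inequality gives $n=\Omega(m^{1/3})=\Omega(p^{1/3})$.

With full observation, set all leaves independently and uniformly, and observe $A$. The sign of leaf $j$ has correlation $1/2$ with $A$, and every other leaf has correlation 0. Hence $O(\log p)$ samples identify $j$. ∎

## 6. Conclusion

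Under overlap and with bounded cliques, the number of response-only samples needed to estimate every variable's effect to a fixed small accuracy is $\Theta(\log\Delta)$ in the worst case. It does not otherwise depend on the number of variables, and neither interventional-faithfulness nor recovery of the ancestor causal structure is required.

The result concerns sample complexity. It treats the observational distribution as known, some of its interventions set many variables, and its constant is doubly exponential in $\omega$. Theorem 2(c) forces that constant to be at least $\exp(\Omega(\omega/\log\omega))$. Closing this gap, and treating joint effects of several variables, remain open.
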